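# An All-or-Nothing Law for the Worst-Case Embedding Curvature in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Information geometry [1] regards the feasible region of a semidefinite program (SDP) as a submanifold $\mathcal L$ of the positive definite cone. Ohara [10] showed that if $\mathcal L$ is *doubly autoparallel*, its interior-point trajectories are straight lines in the Legendre coordinates of the cone, so no iteration is needed. When $\mathcal L$ is a cone containing the identity, this happens exactly if it spans a Jordan algebra. For other regions he proposed a predictor-corrector method and estimated its step length by the second fundamental form of $\mathcal L$. That estimate was later developed into curvature integrals which count iterations [7, 11].

This suggests a scale of feasible regions, on which the nearly flat ones allow long steps. We show that, in the worst case over starting points and objective vectors, there is no such scale. Let $\mathcal L$ be any strictly feasible region that is not doubly autoparallel, and measure lengths in the Hilbert metric. Then:

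- After a predictor step of length at most $s$, the worst-case distance to $\mathcal L$ is **exactly** $2\log\cosh(s/2)$, for every $s>0$.
- The supremum over $\mathcal L$ of the norm of the second fundamental form is **exactly** $1/2$.

Both values are the largest possible, and neither depends on the dimension or on the data. They are suprema over the whole region, so they do not bound the number of iterations along an individual trajectory.

Behind these statements is a characterization of Jordan algebras. Suppose that a linear space of symmetric matrices meets the positive definite cone, and that it approximates some continuous matrix function better than an affine function does, uniformly over all its positive definite base points. Then it is exactly a Jordan algebra.

The earlier characterizations known to us [3, 6, 10, 11] start from an exact identity, as does the recent one by polynomial Legendre transforms [14]. The same is true of the commutative ancestor of our result, the theorem of de Leeuw and Katznelson [4] on function spaces on which a non-affine function operates. The closest quantitative result is due to Kitaev [8]: a finite-dimensional approximate $C^*$-algebra is near a true one, with dimension-free constants. There the defect must be small. We need the hypothesis at every base point, but we allow any defect below the trivial bound and conclude that it is zero.

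Section 2 collects the geometric preliminaries. Section 3 gives a criterion for Jordan algebras in terms of ranges of matrices. Section 4 uses it to prove the characterization above. Section 5 treats general feasible regions and derives the two exact values. It also gives a sharp gap for principal curvatures, with a consequence for the scoring method of statistics.

**Notation:** $Sym(n)$ and $PD(n)$ are the sets of real symmetric and positive definite matrices of order $n$. The order $\le$ is the semidefinite order, $\|\cdot\|$ is the operator norm, and $\oplus$ is the block diagonal sum. "Semidefinite" means positive semidefinite, and projectors are orthogonal. We abbreviate
$$(A,B,C):=\begin{pmatrix}A&B\\ B^T&C\end{pmatrix}.$$

## 2 Preliminaries for the Geometry of Feasible Regions

### 2.1 Second Fundamental Form and Predictor

Let $\mathcal V\neq0$ be a linear subspace of $Sym(n)$, let $E_0\in Sym(n)$, and assume that
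$$\mathcal L:=PD(n)\cap(E_0+\mathcal V)$$
is nonempty. The barrier $-\log\det$ defines the metric $g_P(X,Y)=\operatorname{tr}(P^{-1}XP^{-1}Y)$ and dual connections $\nabla,\nabla^*$. The second fundamental form $H_P(X,X)$ of $\mathcal L$ for $\nabla^*$ is the $g_P$-normal component of $-2XP^{-1}X$. Thus $\mathcal L$ is doubly autoparallel if and only if
$$XP^{-1}X\in\mathcal V\quad\text{for all }P\in\mathcal L,\ X\in\mathcal V \tag{2.1}$$
[10, Lemma 4.3]. For brevity we call such an $\mathcal L$ *flat*.

Let $-X$ be the affine scaling direction at $P$. Every $X\in\mathcal V$ occurs for some objective vector. The predictor of [10] follows the $\nabla^*$-geodesic of $PD(n)$ with this direction and reaches
$$(P^{-1}+tP^{-1}XP^{-1})^{-1}=PQ^{-1}P,\qquad Q:=P+tX\in\mathcal L. \tag{2.2}$$

All these notions are invariant under congruences $X\mapsto TXT^T$. To *normalize at $P$* means to apply a congruence that takes $P$ to $I$. A matrix $Z$ representing the functional $\operatorname{tr}(Z\,\cdot)$ is then replaced by $T^{-T}ZT^{-1}$. This preserves the relations $Z\ge0$ and $ZX=0$.

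### 2.2 Hilbert Metric and Homogenization

The Hilbert (cross-ratio) metric of the convex domain $PD(n)$ is
$$d(P,Q)=\log(\lambda_+/\lambda_-),$$
where $\lambda_+$ and $\lambda_-$ are the largest and smallest eigenvalues of $1\oplus P^{-1}Q$. Its infinitesimal form $|X|_P$ is the difference between the largest and smallest eigenvalues of $0\oplus P^{-1}X$. Up to a factor of two, this is the local operator norm used in long-step methods. The step (2.2) has length $d(P,PQ^{-1}P)=d(P,Q)$.

We call a linear subspace of $Sym(n)$ *definite* if it meets $PD(n)$, and flat if this intersection is flat. For $M\ge1$ put
$$\hat{\mathcal V}_M:=\{tI_M\oplus(tE_0+X)\mid t\in\mathbf R,\ X\in\mathcal V\}.$$
The positive definite elements of this space are the positive multiples of $I_M\oplus P$ with $P\in\mathcal L$. After normalization at $P$,
$$\hat{\mathcal V}_M=\mathbf RI+(0\oplus\mathcal V). \tag{2.3}$$
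This space is closed under squaring exactly when $\mathcal V$ is. Hence $\hat{\mathcal V}_M$ is flat if and only if $\mathcal L$ is flat.

## 3 A Criterion for Jordan Subalgebras

We say that a subspace $U\subset\mathbf R^n$ *supports* a definite space $\mathcal V$ if $U$ contains the range of a nonzero semidefinite element of $\mathcal V$. If $U$ does not support $\mathcal V$, and $Z$ is the projector onto $U^\perp$, then compactness gives $c>0$ with
$$\operatorname{tr}(ZP)\ge c\|P\|\quad\text{for all semidefinite }P\in\mathcal V. \tag{3.1}$$

We consider two conditions on a definite space $\mathcal V$.

**R1)** The range of every nonzero $X\in\mathcal V$ supports $\mathcal V$.

**R2)** Suppose that $\mathcal V=\{(A,B,cI_k)\mid A\in\mathcal V_1,\ B\in\mathcal W,\ c\in\mathbf R\}$ for linear spaces $\mathcal V_1,\mathcal W$. Let $B\in\mathcal W$ be nonzero, with $B^TP_1^{-1}B$ a scalar matrix for every positive definite $P_1\in\mathcal V_1$. Then the range of $B$ supports $\mathcal V_1$.

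**Lemma 3.1:** Assume R1, and let $X\in\mathcal V$ have exactly $j\ge1$ negative eigenvalues. Then $\mathcal V$ contains a nonzero semidefinite $E$ such that $\operatorname{rank}E\le j$ and, if $\operatorname{rank}E=j$, the quadratic form of $X$ is nonnegative on $\ker E$.

Proof: We show by induction on $\operatorname{rank}X$ that there is a nonzero semidefinite $E\in\mathcal V$ such that
$$X-tE\text{ has exactly }j\text{ negative eigenvalues for all }t\ge0. \tag{3.2}$$
By R1, choose a nonzero semidefinite $F\in\mathcal V$ whose range lies in that of $X$. If $X-tF$ is nonsingular on the range of $X$ for all $t\ge0$, its inertia is constant and we take $E=F$.

Otherwise let $t_1>0$ be the first value of $t$ at which it is singular there, and put $X'=X-t_1F$. This matrix has smaller rank than $X$. It has at most $j$ negative eigenvalues by continuity, and at least $j$ because $X'\le X$. Take $E$ for $X'$ by induction. Then $X'-tE\le X-tE\le X$ gives (3.2).

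For large $t$, the form $X-tE$ is negative definite on the range of $E$, so $\operatorname{rank}E\le j$. If $v\in\ker E$ and $v^TXv<0$, then for large $t$ it is negative definite on $\operatorname{range}E+\mathbf Rv$. This forces $\operatorname{rank}E<j$. Q.E.D.

**Lemma 3.2:** Assume R1 and $I\in\mathcal V$. Let $k$ be the least rank of a nonzero semidefinite element of $\mathcal V$.

i) Every semidefinite element of rank $k$ is a multiple of a projector.

ii) If $E=(0,0,I_k)$ and $(A,B,C)$ belong to $\mathcal V$, then $C$ and $B^TB$ are scalar matrices.

Proof: Let $X\in\mathcal V$, and apply Lemma 3.1 to $\lambda I-X$ with $\lambda$ slightly below the largest eigenvalue of $X$. It follows that this eigenvalue has multiplicity at least $k$, which proves i).

For ii), let $\lambda$ be the largest eigenvalue of $(A,B,C)+tE$. It tends to infinity with $t$, so $\lambda I-A$ is eventually invertible. Since $\lambda$ has multiplicity at least $k$, the Schur complement vanishes:
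$$C+B^T(\lambda I-A)^{-1}B=(\lambda-t)I_k.$$
The traceless part of $C+\lambda^{-1}B^TB+O(\lambda^{-2})$ is therefore zero for arbitrarily large $\lambda$. Hence both $C$ and $B^TB$ are scalar. Q.E.D.

**Definition:** A family $\mathcal C$ of definite spaces, of arbitrary orders, is *hereditary* if:

- it is invariant under congruence;
- it contains every definite space that is a limit of its members in a Grassmannian;
- it contains $\mathcal V'$ whenever it contains a block diagonal sum $\mathcal V'\oplus\mathcal V''$.

**Proposition 3.3:** If all members of a hereditary family $\mathcal C$ satisfy R1 and R2, then all of them are flat.

Proof: By normalization, it suffices to show that each $\mathcal V\in\mathcal C$ containing $I$ is closed under squaring. We use induction on $n$. Let $k$ be as in Lemma 3.2. If $k=n$, then $\mathcal V=\mathbf RI$, so assume $k<n$.

Let $E\in\mathcal V$ be any projector of rank $k$. Choose an orthonormal basis in which $E=(0,0,I_k)$, and put
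$$\mathcal V_1:=\{A\mid(A,0,0)\in\mathcal V\},\qquad \mathcal W:=\{B\mid(A,B,0)\in\mathcal V\text{ for some }A\}.$$
Then $I\in\mathcal V_1$. By Lemma 3.2, every element of $\mathcal V$ has the form $(A,B,cI_k)$ with $B\in\mathcal W$.

*Step 1: $BB^T\in\mathcal V_1$ for all $B\in\mathcal W$.*

Choose $(A_i,B_i,0)\in\mathcal V$ such that the $B_i$ form a basis of $\mathcal W$. Together with $E$ and a basis of $\mathcal V_1\oplus0$, these matrices form a basis of $\mathcal V$. For $T_t=I\oplus tI_k$ we have $t^{-1}T_t(A_i,B_i,0)T_t\to(0,B_i,0)$ as $t\to\infty$. Hence $T_t\mathcal VT_t$ converges to
$$\mathcal V_0=\{(A,B,cI_k)\mid A\in\mathcal V_1,\ B\in\mathcal W,\ c\in\mathbf R\}.$$
This space contains $I$, so it belongs to $\mathcal C$.

Let $0\ne B\in\mathcal W$. For positive definite $P_1\in\mathcal V_1$, apply Lemma 3.2 ii) to $\mathcal V$ after congruence by $P_1^{-1/2}\oplus I_k$. It shows that $B^TP_1^{-1}B$ is scalar. By R2 for $\mathcal V_0$, some nonzero semidefinite $F\in\mathcal V_1$ has its range in that of $B$.

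Since $F\oplus0\in\mathcal V$, we have $\operatorname{rank}F\ge k=\operatorname{rank}B$. So $F$ is a multiple of the projector onto the range of $B$, by Lemma 3.2 i). The same is true of $BB^T$, because $B^TB$ is scalar.

*Step 2: $(0,B,0)\in\mathcal V$ for all $B\in\mathcal W$.*

Take $X=(A,B,0)\in\mathcal V$ and $c>\|A\|$. For $t>0$ put
$$Y:=ct(I-E)-tX-t^2(BB^T,0,0)-E=\bigl(t(cI-A),0,0\bigr)-\begin{pmatrix}tB\\ I_k\end{pmatrix}\begin{pmatrix}tB\\ I_k\end{pmatrix}^T.$$
By Step 1, $Y\in\mathcal V$. It is a semidefinite matrix minus one of rank $k$, and its last diagonal block is $-I_k$. So it has exactly $k$ negative eigenvalues. Lemma 3.1 and the minimality of $k$ give a semidefinite $E'\in\mathcal V$ of rank $k$ such that $Y$ is nonnegative on $\ker E'$.

The space $\ker E'$ has dimension $n-k$ and meets $0\oplus\mathbf R^k$ only in zero. It is therefore a graph $\{(v,-B_t^Tv)\mid v\in\mathbf R^{n-k}\}$. The last diagonal block of $E'$ is scalar, so $E'$ is a positive multiple of $(B_tB_t^T,B_t,I_k)$. Thus $B_t\in\mathcal W$, and Step 1 gives $(0,B_t,0)\in\mathcal V$.

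The nonnegativity of $Y$ on $\ker E'$ reads
$$|(tB-B_t)^Tv|^2\le t\,v^T(cI-A)v\le2ct\,|v|^2\quad\text{for all }v.$$
Hence $B_t/t\to B$ as $t\to\infty$, and $(0,B,0)\in\mathcal V$.

*Step 3: splitting off an ideal.*

For $X=(A,B,cI_k)\in\mathcal V$, Steps 1 and 2 give
$$XEX=(BB^T,cB,c^2I_k)\in\mathcal V.$$
This matrix is semidefinite of rank at most $k$. So it belongs to the span $\mathcal J$ of all rank $k$ projectors in $\mathcal V$. Replacing $X$ by $I+X$ and subtracting gives $XE+EX\in\mathcal J$. Since $E$ was arbitrary,
$$XY+YX\in\mathcal J\quad\text{for all }X\in\mathcal V,\ Y\in\mathcal J. \tag{3.3}$$

In particular, $\mathcal J$ contains all positive powers of its elements. Let $U$ be the sum of the ranges of the rank $k$ projectors. A finite sum of these projectors has range $U$, and a polynomial in that sum without constant term is the projector $\Pi$ onto $U$. Thus $\Pi\in\mathcal J$.

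All elements of $\mathcal J$ have range in $U$. So (3.3) with $Y=\Pi$ shows that each $X\in\mathcal V$ is block diagonal for $U\oplus U^\perp$, with $\Pi X\Pi\in\mathcal J$. Hence either $\mathcal V=\mathcal J$, or $\mathcal V=\mathcal J\oplus\mathcal V'$ with $\mathcal V'\in\mathcal C$ of smaller order. The space $\mathcal J$ is closed under squaring by (3.3), and $\mathcal V'$ is so by induction. Q.E.D.

## 4 Conic Case

Let $f\le h$ be continuous real functions on $[a,b]$, with $a<b$.

**Definition:** A definite space $\mathcal V$ has the *$(f,h)$-sandwich property* if the following holds after normalization at any positive definite $P\in\mathcal V$. For each $X\in\mathcal V$ with spectrum in $[a,b]$ there is $Y\in\mathcal V$ with
$$f(X)\le Y\le h(X). \tag{4.1}$$

There are two obvious ways to have this property. If $\mathcal V$ is flat, take $Y=f(X)$. If an affine function $\ell$ satisfies $f\le\ell\le h$, take $Y=\ell(X)$.

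**Question:** Is there any other way?

The answer is negative. This is the main result of the paper.

**Theorem 4.1:** Suppose that no affine function lies between $f$ and $h$ on $[a,b]$. Then every definite space with the $(f,h)$-sandwich property is flat. In particular, if it contains $I$, it is a Jordan subalgebra of $Sym(n)$.

Proof: *Reduction to three points.* We use the Helly argument for affine separation (compare [9]). For each $x$, the conditions $f(x)\le\ell(x)\le h(x)$ define a closed strip in the plane of affine functions. Strips for two different points have a nonempty compact intersection. By Helly's theorem, three strips, for points $x_1<x_2<x_3$, have empty intersection.

Write $x_2=\lambda x_1+(1-\lambda)x_3$. After replacing $(f,h)$ by $(-h,-f)$ if necessary, we have
$$h(x_2)<\lambda f(x_1)+(1-\lambda)f(x_3).$$

A normalized space contains $I$. So the sandwich property survives restricting the interval, translating the variable, adding one affine function to both $f$ and $h$, and multiplying both by a positive number. We may therefore assume that the interval is $[-\alpha,\beta]$ with $\alpha,\beta>0$, and that
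$$f(-\alpha)=f(\beta)=1,\qquad f(0)=0,\qquad h(0)=\theta<1. \tag{4.2}$$
Let $\mathcal C$ be the family of all spaces with this sandwich property. We check the hypotheses of Proposition 3.3.

*$\mathcal C$ is hereditary.* Invariance under congruence is part of the definition. For a direct summand, apply (4.1) to $X\oplus0$ and take a diagonal block of $Y$.

Let $\mathcal V_j\to\mathcal V$ with $\mathcal V_j\in\mathcal C$, and let $P\in\mathcal V$ be positive definite. Choose $P_j\in\mathcal V_j$ with $P_j\to P$. After congruence by $P_j^{-1/2}$ and $P^{-1/2}$, we may assume that all these spaces contain $I$. An element $X\in\mathcal V$ with spectrum in $[-\alpha,\beta]$ is a limit of elements $X_j\in\mathcal V_j$. Multiplying the $X_j$ by factors tending to 1, we keep their spectra in this interval. The corresponding $Y_j$ are bounded, and any limit point satisfies (4.1).

*Condition R1.* Suppose that the range of some $X\ne0$ does not support $\mathcal V\in\mathcal C$. Let $Z$ be the projector onto $\ker X$, and put
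$$\mathcal P:=\{P\in\mathcal V\cap PD(n)\mid-\alpha P\le X\le\beta P\}.$$
This set is nonempty and bounded away from zero. By (3.1), $\operatorname{tr}(ZP)$ has a positive infimum on it. We show that $\operatorname{tr}(ZP)$ can always be reduced by a fixed factor within $\mathcal P$, which is a contradiction.

Put $\theta'=(1+\theta)/2$ and fix $\eta>0$ so small that
$$1+\eta(f(x)-\theta')>\max(x/\beta,-x/\alpha)\quad\text{on }[-\alpha,\beta]. \tag{4.3}$$
This is possible because $f>\theta'$ near both endpoints, while away from them the right side is bounded away from 1.

Given $P\in\mathcal P$, normalize at $P$. Then $X$ has spectrum in $[-\alpha,\beta]$. Take $Y$ from (4.1) and put $P'=I+\eta(Y-\theta'I)$. By $Y\ge f(X)$ and (4.3), $P'$ belongs to $\mathcal P$. Since $ZX=0$, we have $\operatorname{tr}(ZY)\le\operatorname{tr}(Zh(X))=\theta\operatorname{tr}Z$. Hence
$$\operatorname{tr}(ZP')\le\bigl(1-\eta(1-\theta)/2\bigr)\operatorname{tr}(ZP).$$

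*Condition R2.* Let $\mathcal V\in\mathcal C$ and $B$ be as in R2, and suppose that the range of $B$ does not support $\mathcal V_1$. Let $Z$ be the projector onto $\ker B^T$. By (3.1), $\operatorname{tr}(ZP_1)$ has a positive infimum over the positive definite $P_1\in\mathcal V_1$ with $P_1\ge BB^T$.

Given such a $P_1$, apply the congruence by $P_1^{-1/2}\oplus I_k$. Now $P_1=I$, $ZB=0$ and $B^TB=\sigma I_k$ with $0<\sigma\le1$. The matrix
$$X=\bigl(0,\ \sqrt{\alpha\beta/\sigma}\,B,\ (\beta-\alpha)I_k\bigr)\in\mathcal V$$
has eigenvalues $-\alpha$ and $\beta$ on $\operatorname{range}B\oplus\mathbf R^k$, and vanishes on the orthogonal complement. By (4.2), $f(X)=\sigma^{-1}BB^T\oplus I_k$.

Let $Y_1\in\mathcal V_1$ be the first diagonal block of a matrix $Y$ given by (4.1). Then $Y_1\ge BB^T$. Also $\operatorname{tr}(ZY_1)\le\theta\operatorname{tr}Z$, because $(Z\oplus0)X=0$. So $P_1'=(I+Y_1)/2$ is positive definite and satisfies
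$$P_1'\ge BB^T,\qquad\operatorname{tr}(ZP_1')\le\theta'\operatorname{tr}(ZP_1).$$
This contradicts the positivity of the infimum. Q.E.D.

**Corollary 4.2:** Let $\mathcal V$ be a definite space that is not flat, and let $f$ be continuous on $[a,b]$. Put $\mathcal V_P=P^{-1/2}\mathcal VP^{-1/2}$. Then
$$\sup_{P\in\mathcal V\cap PD(n)}\ \ \sup_{X\in\mathcal V_P,\ aI\le X\le bI}\ \ \min_{Y\in\mathcal V_P}\|f(X)-Y\|=\min_{\ell\text{ affine}}\ \max_{[a,b]}|f-\ell|.$$

Proof: The choice $Y=\ell(X)$ gives $\le$. If a number $\delta$ lay strictly between the two sides, then $\mathcal V$ would have the $(f-\delta,f+\delta)$-sandwich property, contrary to Theorem 4.1. Q.E.D.

**Remark:** i) The case $f(x)=1/(1+x)$ is the predictor (2.2). The case $f(x)=e^x$ gives the Riemannian geodesics used in [12].

ii) One base point is not enough. For small $\varepsilon>0$, the span of $I$ and $\operatorname{diag}(1,1+\varepsilon,0)$ is not flat, although its second fundamental form at $I$ is $O(\varepsilon)$.

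## 5 General Case

### 5.1 Predicting Error and Step Length

We now allow any $E_0$. The worst-case error of the predictor (2.2), and the supremum of the norm of the second fundamental form, are
$$e_{\mathcal L}(s):=\sup_{\substack{P,Q\in\mathcal L\\ d(P,Q)\le s}}\ \inf_{R\in\mathcal L}d(PQ^{-1}P,R),\qquad 
\omega(\mathcal L):=\sup_{\substack{P\in\mathcal L\\ 0\ne X\in\mathcal V}}\ \min_{Y\in\mathcal V}\frac{|2XP^{-1}X-Y|_P}{|X|_P^2}.$$
The infimum in $e_{\mathcal L}$ is the distance that any corrector must cover to return to $\mathcal L$. The minimum in $\omega$ is the quotient norm on the normal space.

**Theorem 5.1:** Let $\mathcal L=PD(n)\cap(E_0+\mathcal V)$ be nonempty. If $\mathcal L$ is doubly autoparallel, then $e_{\mathcal L}\equiv0$ and $\omega(\mathcal L)=0$. Otherwise
$$e_{\mathcal L}(s)=2\log\cosh(s/2)\ \text{ for every }s>0,\qquad\omega(\mathcal L)=\tfrac12.$$

Proof: Let $\hat{\mathcal V}$ be $\hat{\mathcal V}_M$ with $M=1$, normalized at an arbitrary $P\in\mathcal L$ as in (2.3).

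If $\mathcal L$ is flat, then $\omega(\mathcal L)=0$ by (2.1). Also $\hat{\mathcal V}$ contains the inverse of $1\oplus Q$ for each $Q\in\mathcal L$. So $Q^{-1}\in\mathcal L$ and $e_{\mathcal L}\equiv0$. From now on, assume that $\mathcal L$ is not flat.

Put $q=e^s$. Up to positive factors, the elements $\hat X\in\hat{\mathcal V}$ with spectrum in $[1,q]$ are exactly the matrices $1\oplus Q$ with $Q\in\mathcal L$ and $d(I,Q)\le s$. Moreover, $d(Q^{-1},R)\le\log\rho$ holds for some $R\in\mathcal L$ if and only if
$$\hat X^{-1}\le\hat Y\le\rho\hat X^{-1} \tag{5.1}$$
holds for some $\hat Y\in\hat{\mathcal V}$.

The chord $\ell_0(x)=(1+q-x)/q$ of $1/x$ satisfies
$$1\le x\ell_0(x)\le K:=\frac{(1+q)^2}{4q}=\cosh^2(s/2)\quad\text{on }[1,q].$$
Here $K$ is the Kantorovich constant, attained at $x=(1+q)/2$. The choice $\hat Y=\ell_0(\hat X)$ gives $e_{\mathcal L}(s)\le\log K$.

Suppose that this inequality is strict. Then (5.1) is solvable with one fixed $\rho<K$ for all $P$ and $\hat X$, so $\hat{\mathcal V}$ has the $(1/x,\rho/x)$-sandwich property on $[1,q]$. An affine function above $1/x$ lies above $\ell_0$, and so exceeds $\rho/x$ at $(1+q)/2$. By Theorem 4.1, $\hat{\mathcal V}$ is flat, a contradiction.

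For $\omega$, let $\operatorname{osc}$ denote the difference between the largest and smallest eigenvalues. If $\hat X=tI+(0\oplus X)$, then (2.3) gives
$$\operatorname{osc}\hat X=|X|_I,\qquad\min_{\hat Y\in\hat{\mathcal V}}\operatorname{osc}(\hat X^2-\hat Y)=\min_{Y\in\mathcal V}|X^2-Y|_I. \tag{5.2}$$
When $|X|_I=2$, choose $t$ so that $\hat X$ has spectrum in $[-1,1]$. Then $\operatorname{osc}\hat X^2\le1$, which gives $\omega(\mathcal L)\le1/2$.

If $\theta:=2\omega(\mathcal L)<1$, then the minimum in (5.2) is at most $\theta$ whenever $\|\hat X\|\le1$. Adding a multiple of $I$ to a minimizer $\hat Y$, we get
$$\hat X^2\le\hat Y\le\hat X^2+\theta I.$$
No affine function lies between $x^2$ and $x^2+\theta$ on $[-1,1]$. So Theorem 4.1 gives a contradiction again. Q.E.D.

Thus, for a region that is not flat, steps of length at most $s$ guarantee an error of at most $\varepsilon$ for all starting points and objective vectors if and only if
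$$s\le2\operatorname{arcosh}(e^{\varepsilon/2}).$$
The right side is about $2\sqrt\varepsilon$ for small $\varepsilon$. Longer steps can be justified only by restricting the point or the objective.

In the Riemannian norm $|X|_g=g_P(X,X)^{1/2}$, the gap has order $1/n$.

**Corollary 5.2:** If $\mathcal L$ is not doubly autoparallel, then
$$\sup_{P\in\mathcal L,\ 0\ne X\in\mathcal V}\frac{|H_P(X,X)|_g}{|X|_g^2}\ge\frac1{2\sqrt2\,n}.$$

Proof: Combine $\omega(\mathcal L)=1/2$ with $|Y|_P\le\sqrt2\,|Y|_g$ and $|X|_g^2\le n|X|_P^2$. Q.E.D.

**Example 1:** For $n\ge2$, the region $\{xI_{n-1}\oplus(x+1)\mid x>0\}$ is not flat. Its normalized tangent space is spanned by $X=I_{n-1}\oplus\sigma$ with $0<\sigma<1$. Here $|X^2-X|_g\le1/4$ and $|X|_g^2\ge n-1$, so the supremum above is at most $1/(2(n-1))$. Corollary 5.2 is therefore asymptotically sharp up to a factor $\sqrt2$.

### 5.2 Principal Curvatures and the Scoring Method

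A dimension-free gap holds for the metric $g$ as well, if a normal vector may be as long as the cone permits. Define
$$\kappa(\mathcal L):=\sup g_P\bigl(N,H_P(X,X)\bigr).$$
The supremum is over $P\in\mathcal L$, $X\in\mathcal V$ with $g_P(X,X)=1$, and $N$ that is $g_P$-orthogonal to $\mathcal V$ with $P+N\ge0$.

In terms of $Z=P^{-1}(P+N)P^{-1}$, the conditions on $N$ are
$$Z\ge0,\qquad\operatorname{tr}(ZY)=\operatorname{tr}(P^{-1}Y)\ \text{ for all }Y\in\mathcal V. \tag{5.3}$$
For every $X\in\mathcal V$ we then have
$$g_P\bigl(N,H_P(X,X)\bigr)=2g_P(X,X)-2\operatorname{tr}(ZXP^{-1}X). \tag{5.4}$$

**Theorem 5.3:** Either $\mathcal L$ is doubly autoparallel and $\kappa(\mathcal L)=0$, or $\kappa(\mathcal L)\ge1$.

Proof: Fix $\theta<1$, and let $\mathcal C$ be the family of definite spaces whose cones have $\kappa\le\theta$. It is invariant under congruence. It contains direct summands, because $X$ and $N$ can be extended by zero blocks.

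It also contains definite limits. Indeed, in the definition of $\kappa$ it suffices to take $P+N$ positive definite. We can then approximate $P$ and $X$ in the nearby spaces and project $N$ onto their normal spaces.

Suppose that R1 fails for $X\in\mathcal V\in\mathcal C$, and let $Z$ be the projector onto $\ker X$. By (3.1), the function $\operatorname{tr}(ZP)-\log\det P$ has a minimizer $P$ on $\mathcal V\cap PD(n)$. Its optimality condition is (5.3). Since $ZX=0$, (5.4) gives $\kappa\ge2$, a contradiction.

Suppose that R2 fails for $B$, and let $Z_1$ be the projector onto $\ker B^T$. In the same way, $Z_1$ satisfies (5.3) for $\mathcal V_1$ at some $P_1$. Then $Z=Z_1\oplus I_k$ satisfies (5.3) at $P=P_1\oplus I_k$. For $X=(0,B,0)$,
$$\operatorname{tr}(ZXP^{-1}X)=\operatorname{tr}(B^TP_1^{-1}B)=\tfrac12g_P(X,X).$$
Now (5.4) gives $\kappa\ge1$, again a contradiction. By Proposition 3.3, all members of $\mathcal C$ are flat.

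Finally let $\mathcal L$ be arbitrary with $\kappa(\mathcal L)<1$, and normalize $\hat{\mathcal V}_M$ as in (2.3). Let $\hat N$ be normal to it, with $I+\hat N\ge0$. The last diagonal block $N$ of $\hat N$ is normal to $\mathcal V$ and satisfies $I+N\ge0$. For $\hat X=tI+(0\oplus X)$,
$$\operatorname{tr}(\hat N\hat X^2)=\operatorname{tr}(NX^2),\qquad\operatorname{tr}\hat X^2\ge\operatorname{tr}X^2-\frac{(\operatorname{tr}X)^2}{n+M}\ge\frac M{n+M}\operatorname{tr}X^2.$$
So the cone of $\hat{\mathcal V}_M$ has $\kappa\le(1+n/M)\kappa(\mathcal L)$, which is less than 1 for large $M$. Hence $\hat{\mathcal V}_M$ is flat, and so is $\mathcal L$. Q.E.D.

**Example 2:** The constant 1 is attained. Let $\mathcal V=\{X\in Sym(3)\mid X_{12}=0\}$ and $E_0=0$. The invertible lower triangular matrices $T$ with $T_{21}=0$ act transitively on $\mathcal L$ by congruence, so it suffices to take $P=I$. There the only possibly nonzero entries of $N$ are $N_{12}=N_{21}=\nu$, with $|\nu|\le1$. Thus
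$$g_I\bigl(N,H_I(X,X)\bigr)=-4\nu X_{13}X_{23}\le\operatorname{tr}X^2.$$
Equality holds when $\nu=-1$, $X_{13}=X_{23}$ and the diagonal of $X$ is zero. Hence $\kappa(\mathcal L)=1$.

Theorem 5.3 also has an algorithmic meaning. Regard $\mathcal L$ as a Gaussian covariance model. For a sample covariance $S\in PD(n)$, the maximum likelihood estimate minimizes
$$D_S(P)=\log\det P+\operatorname{tr}(P^{-1}S)$$
on $\mathcal L$. The scoring method [2] iterates the map $\Phi_S$ that sends $P$ to the $g_P$-orthogonal projection of $S$ onto $E_0+\mathcal V$. The first assertion below is classical for cones [6, 13].

**Corollary 5.4:** If $\mathcal L$ is doubly autoparallel, scoring reaches the estimate in one step, for every $S\in PD(n)$ and every starting point in $\mathcal L$. Otherwise, for every $\rho\in(0,1)$ there are $S\in PD(n)$ and a nondegenerate local minimizer of $D_S$ at which the derivative of $\Phi_S$ has the eigenvalue $\rho$.

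Proof: For a constant matrix $N$ and $X,Y\in\mathcal V$, the derivative of $g_P(N,Y)$ in the direction $X$ is $-g_P(N,XP^{-1}Y+YP^{-1}X)$. If $\mathcal L$ is flat, this is a homogeneous linear differential equation for the functional $g_P(N,\cdot)$ on $\mathcal V$. So the normal space does not depend on $P$, and $\Phi_S$ is constant. A minimizer of $D_S$ exists, because its sublevel sets are compact. It is a fixed point of $\Phi_S=\mathrm{id}-\operatorname{grad}D_S$, and hence equals that constant.

In general, $P$ is critical for $D_S$ exactly when $N=S-P$ is normal at $P$. Direct differentiation shows that the Hessian there is $g_P-g_P(N,H_P)$; compare [5]. Hence the derivative of $\Phi_S$ at $P$ is the self-adjoint operator with quadratic form $g_P(N,H_P)$.

If $\mathcal L$ is not flat, Theorem 5.3 gives $P$ and a normal $N$ with $P+N\ge0$ for which the largest eigenvalue of this operator exceeds $\rho$. Choose $\tau\in(0,1)$ so that it equals $\rho$ for $\tau N$. Then $S=P+\tau N$ is positive definite, and so is the Hessian of $D_S$ at $P$. Q.E.D.

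## References

[1] S. Amari, *Differential-Geometrical Methods in Statistics*, Springer-Verlag (1985).

[2] T. W. Anderson, Asymptotically Efficient Estimation of Covariance Matrices with Linear Structure, *Ann. Statist.*, 1, 135-141 (1973).

[3] A. Bik, H. Eisenmann and B. Sturmfels, Jordan Algebras of Symmetric Matrices, *Le Matematiche*, 76, 337-353 (2021).

[4] K. de Leeuw and Y. Katznelson, Functions That Operate on Non-Self-Adjoint Algebras, *J. Analyse Math.*, 11, 207-219 (1963).

[5] B. Efron, The Geometry of Exponential Families, *Ann. Statist.*, 6, 362-376 (1978).

[6] S. T. Jensen, Covariance Hypotheses Which Are Linear in Both the Covariance and the Inverse Covariance, *Ann. Statist.*, 16, 302-322 (1988).

[7] S. Kakihara, A. Ohara and T. Tsuchiya, Information Geometry and Interior-Point Algorithms in Semidefinite Programs and Symmetric Cone Programs, *J. Optim. Theory Appl.*, 157, 749-780 (2013).

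[8] A. Kitaev, Almost-Idempotent Quantum Channels and Approximate $C^*$-Algebras, arXiv:2405.02434 (2024).

[9] K. Nikodem and S. Wąsowicz, A Sandwich Theorem and Hyers-Ulam Stability of Affine Functions, *Aequationes Math.*, 49, 160-164 (1995).

[10] A. Ohara, Information Geometric Analysis of a Interior-Point Method for Semidefinite Programming, *RIMS Kôkyûroku*, 1004, 71-89 (1997).

[11] A. Ohara, H. Ishi and T. Tsuchiya, Doubly Autoparallel Structure and Curvature Integrals: Applications to Iteration Complexity for Solving Convex Programs, *Information Geometry*, 7 (2024).

[12] F. Permenter, A Geodesic Interior-Point Method for Linear Optimization over Symmetric Cones, arXiv:2008.08047 (2020).

[13] T. H. Szatrowski, Necessary and Sufficient Conditions for Explicit Solutions in the Multivariate Normal Estimation Problem for Patterned Means and Covariances, *Ann. Statist.*, 8, 802-810 (1980).

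[14] D. Wei, Riesz Kernels of Hyperbolic Polynomials: Positivity, Admissible Exponents and Jordan Rigidity, arXiv:2609.31592 (2026).
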